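# THE COST OF RANDOM LINEAR TERMS IN DERIVATIVE-FREE TRUST-REGION METHODS: MATCHING BOUNDS FOR THE MAXIMUM NORM

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liuzzi, Lucidi, Rinaldi, and Vicente proposed two derivative-free trust-region methods with random linear terms. They asked how these methods behave on max-linear objectives and how fast they progress. We address both questions for the maximum norm on $\mathbb R^n$, with $n$ large and independent uniform directions.

For any rule that chooses the radius before the direction, with high probability the objective cannot be brought appreciably below the mean modulus of the starting coordinates in $e^{c\sqrt n}$ iterations. The bound covers both methods, with all Hessians allowed by their theory, when the starting point and radius are polynomially small. It covers the basic method without a quadratic term at every scale. With fixed expansion and contraction factors, the barrier is permanent.

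Conversely, suppose that the largest starting coordinate is slightly separated from the others. Then the basic method, without a quadratic term and with parameters depending on $n$, reduces the objective by a factor $e^n$ in $e^{C\sqrt n}$ iterations with high probability. The order $\sqrt n$ of the exponent is therefore exact.

**Keywords:** Nonsmooth optimization, derivative-free optimization, trust-region methods, random directions, lower bounds.

## 1. Introduction

We study how fast a trust-region method can minimize a nonsmooth function when the linear term of its model is drawn at random. Two such methods, `Basic DFO-TRNS` and `Advanced DFO-TRNS`, were introduced by Liuzzi, Lucidi, Rinaldi, and Vicente [9]. They proved that a limit of unsuccessful iterates is Clarke stationary if the corresponding directions are dense in the unit sphere. They left open the case of max-linear objectives and the derivation of a probabilistic rate of progress.

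For smooth functions, random directions are well understood. Direct search with one uniform direction per iteration converges when the product of its expansion and contraction factors exceeds one [6]. Huang and Zhang [7] showed that, when the product is below one, it fails with positive probability on convex functions, and they extended their theory to the nonsmooth case. This threshold does not depend on the dimension. Jägersküpper's lower bounds for isotropic sampling [8] allow arbitrary step lengths, but are linear in the dimension.

Less is known at kinks. Glasmachers [5] gave conditions under which the (1+1) evolution strategy converges prematurely, and discussed ridges. The recent complexity bound of Palmieri, Rinaldi, and Shashaani [11], for a direct search with extrapolation, is exponential in the dimension. Randomized smoothing, which does not insist on descent, is polynomial on Lipschitz convex functions [10]. It is also easy to exhibit bad starting points: at a vertex of a cube, a random direction decreases the maximum norm with probability $2^{-n}$. However, this says nothing about an ordinary starting point, from which well-chosen radii might keep the iterates away from the vertices.

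We show that from such a point the best attainable complexity is $\exp(\Theta(\sqrt n))$. The lower bound (Theorem 3.2) allows every radius rule that does not see the current direction, even one that knows the objective. It is nontrivial whenever the mean modulus of the starting coordinates is a fixed fraction of the largest one. It applies to both algorithms of [9] in a polynomially small neighborhood of the solution (Proposition 2.1). The upper bound (Theorem 4.5) is attained by the basic algorithm with linear models and suitable parameters, when the largest starting coordinate is slightly separated from the rest. We know of no earlier superpolynomial lower bound for this function that covers all radius rules and typical starting points, and of no earlier subexponential upper bound for these methods.

The following heuristic explains the exponent. Suppose that $m$ coordinates are within one step of the largest, and measure lengths in units of a typical coordinate of the step. A trial succeeds with probability $e^{-\Theta(m)}$. A success lowers the largest modulus by about $1/m$ and the mean modulus by about $m/n$. The maximum cannot overtake the mean, so lasting progress requires $m\gtrsim\sqrt n$. Balances of this type are familiar from the analysis of evolution strategies on ridges [1] and from the Atlas model of ranked particles [3].

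Section 2 describes the class of methods and the geometry of one iteration. The lower bound is proved in Section 3 and the upper bound in Section 4. Section 5 lists some remaining questions.

Throughout, the problem is
$$\min_{x\in\mathbb R^n}\ f(x)=\max_{1\le i\le n}|x_i|, \tag{1}$$
which is problem `maxl` in the test set of [9]. Unmarked norms are Euclidean, $t_+=\max\{t,0\}$, and $\mathbf 1$ is a vector of ones. The letters $c,C$ denote positive absolute constants that may change from line to line. The dimension is always sufficiently large, and $o(1)$ terms are uniform as $n\to\infty$.

## 2. A trust region-type scheme with random linear terms

### 2.1. The scheme

Let $\mathcal F_k$ be the information available before the $k$-th direction is drawn.

> **Algorithm `RD` (Random Descent)**
>
> **Initialization.** Select $x_0\neq0$.
>
> **For** $k=0,1,\dots$
>
> 1. Choose $\mathcal F_k$-measurable $\Delta_k>0$ and $\tau_k\ge0$.
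> 2. Draw $g_k$ uniformly on the unit sphere, independently of $\mathcal F_k$.
> 3. Choose any $s_k$ with $\|s_k+\Delta_kg_k\|\le n^{-3/2}\Delta_k$.
> 4. If $f(x_k+s_k)\le f(x_k)-\tau_k$, declare a success and set $x_{k+1}=x_k+s_k$. Otherwise set $x_{k+1}=x_k$.
>
> **End For**

In `Basic DFO-TRNS`, the step minimizes $g_k^\top s+\frac12s^\top B_ks$ over $\|s\|\le\Delta_k$. It is accepted when it decreases $f$ by at least $\eta_1\theta\|s_k\|^{1+p}$, where $\eta_1,\theta,p>0$. The radius is updated by
$$\Delta_{k+1}=\gamma_2\Delta_k\ \text{ after a success},\qquad \Delta_{k+1}=\gamma_1\Delta_k\ \text{ otherwise}, \tag{2}$$
with $0<\gamma_1<1\le\gamma_2$. When $B_k=0$, this is plainly an instance of `RD`.

`Advanced DFO-TRNS` replaces $g_k^\top s$ by $\max_i\{g_i^\top s-\beta_k^i\}$, where the maximum runs over $g_k$ and some earlier directions. Since $f$ is 1-Lipschitz, formulas (20), (22), (24), (25), and (32) of [9] give $\beta_k^i\ge\Delta_k^{1/2}$ for $i\ne k$, and $0\le\beta_k^k\le\kappa\Delta_k$ when $\Delta_k\le1$. Here $\kappa$ depends only on the parameters of the algorithm. After enlarging $\kappa$, the hypotheses of [9] on the Hessians imply the following one.

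**Assumption 2.1.** *There is $q\in(0,1)$ such that $\|B_k\|\le\kappa\Delta_k^{-q}$ for all $k$.*

The matrix $B_k$ may depend on $g_k$ and on any number of function values.

**Proposition 2.1.** *Let Assumption 2.1 hold, let the directions be drawn as in `RD`, and set*
$$\bar\Delta=\min\{(2\kappa n^{3/2})^{-1/(1-q)},\,(\kappa+3)^{-2}\}.$$
*If $\Delta_0\le\bar\Delta$ and $2\gamma_2\sqrt n f(x_0)\le\bar\Delta$, then both algorithms of [9], applied to (1), are instances of `RD`.*

*Proof:* Suppose that $\Delta_k\le\bar\Delta$. In the trust region, the newest linear piece is at least $-(\kappa+1)\Delta_k$, while every older piece is at most $\Delta_k-\Delta_k^{1/2}\le-(\kappa+2)\Delta_k$. Thus the advanced model reduces to the basic one up to a constant, as already observed in the proof of [9, Theorem 3.3].

The step satisfies $\mu s_k=-(g_k+B_ks_k)$ for a multiplier $\mu\ge0$, and $\|B_ks_k\|\le n^{-3/2}/2$. Hence $\mu>0$, $\|s_k\|=\Delta_k$, and $\|s_k/\Delta_k+g_k\|\le n^{-3/2}$. The acceptance test is that of `RD` with $\tau_k=\eta_1\theta\Delta_k^{1+p}$. An accepted step has length at most $2\sqrt nf(x_0)$, so $\Delta_{k+1}\le\bar\Delta$, and induction applies. ∎

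### 2.2. The acceptance region

Fix an iteration and drop its index. Put $\sigma=\Delta/\sqrt n$ and $u=-\sqrt n\,g$, so that $u$ is uniform on the sphere of radius $\sqrt n$. We use three standard facts about this distribution.

First, every 1-Lipschitz function $h$ satisfies [12, Theorem 5.1.4]
$$\mathbb P(|h(u)-\mathbb Eh(u)|\ge t)\le2e^{-ct^2}. \tag{3}$$

Second, any $j\le6$ coordinates have density $\varphi_{n,j}(z)=c_{n,j}(1-\|z\|^2/n)_+^{(n-j-2)/2}$, with $c_{n,j}\to(2\pi)^{-j/2}$. Consequently
$$\varphi_{n,j}(z)\le Ce^{-0.49\|z\|^2},\qquad \varphi_{n,j}(z)\ge ce^{-\|z\|^2/2}\ \text{ if }\|z\|\le2n^{1/4}. \tag{4}$$

Third, let $h,\psi_1,\dots,\psi_n$ be Lipschitz, and set $\psi=(\psi_i(u_i))_i$ and $a=u^\top\psi/n$. The divergence theorem for the tangent field $\psi-au$ gives
$$-\mathbb E\big[\nabla h^\top(\psi-au)\big]=\mathbb E\Big[h\Big(\sum_i\psi_i'(u_i)(1-u_i^2/n)-(n-1)a\Big)\Big]. \tag{5}$$

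By changing signs we may assume $x\ge0$. For a level $\bar f>0$, the condition $f(x+\sigma u)\le\bar f$ says that $u$ belongs to the box
$$K=\prod_i[y_i-\ell,\,y_i],\qquad y_i=\frac{\bar f-x_i}{\sigma}\le\frac\ell2,\qquad \ell=\frac{2\bar f}\sigma. \tag{6}$$
We also write $K$ for the event $u\in K$. The depth of $u$ in the box is
$$d(u)=\min_i\min\{y_i-u_i,\ u_i-y_i+\ell\}=\frac{\bar f-f(x+\sigma u)}\sigma .$$
To count the coordinates near the faces, set $\bar y_i=(y_i)_+$ and
$$\Lambda=\sum_ie^{-0.4\bar y_i^2},\qquad Z=\sum_i(|u_i|+3-0.95\bar y_i)_+^2 .$$
If $|u_i|\ge y_i-2$, the $i$-th term of $Z$ is at least $(1+|u_i|/20)^2$. Therefore
$$\sum_{i:\,|u_i|\ge y_i-2}(1+|u_i|)\le10Z. \tag{7}$$

**Lemma 2.1.** *Let $K$ be a box of the form (6) with $\mathbb P(K)\ge e^{-m}$, where $1\le m\le n^{0.52}$. Then:*

*(a) $\sum_ie^{-0.6\bar y_i^2}\le Cm$, $\ \Lambda\le Cn^{0.68}$, and $\ell\ge6$.*

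*(b) $\mathbb P(Z>C\Lambda+t)\le2e^{-ct}$ for $t\ge0$.*

*(c) $\mathbb P(d<t\mid K)\le C(\Lambda+m)t+e^{-\sqrt n}$ for $0\le t\le1$.*

*Proof:* (a) The function $h(u)=\|(u-\bar y)_+\|$ is 1-Lipschitz and vanishes on $K$. By (3), $\mathbb Eh\le C\sqrt m$ and then $\mathbb Eh^2\le Cm$. By (4), $\mathbb E(u_i-\bar y_i)_+^2\ge ce^{-0.6\bar y_i^2}$ when $\bar y_i\le n^{1/4}$. The remaining indices contribute at most 1 to the sum in (a). This proves the first bound. Hölder's inequality gives $\Lambda\le n^{1/3}(Cm)^{2/3}$, and $ne^{-0.15\ell^2}\le Cm$ gives $\ell\ge6$.

(b) By (4), $\mathbb EZ\le C\Lambda$. Apply (3) to the 1-Lipschitz function $\sqrt Z$.

(c) Let $\chi(s)=\min\{s_+,1\}$, and apply (5) with
$$h=\min\{d_+,t\},\qquad \psi_i(s)=\chi(s-y_i+2)-\chi(y_i-\ell+2-s).$$
Both $\psi_i$ and $\psi_i'$ are bounded by 1 in modulus and vanish when $|s|<y_i-2$. By (7), the right-hand side of (5) is at most $10t\,\mathbb E[Z;K]$. Moreover, $|a|\le\min\{1,10Z/n\}$.

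Almost everywhere on $\{0<d<t\}$, one face is nearest to $u$. If it belongs to coordinate $j$, then $\psi_j=1$ for the upper face and $\psi_j=-1$ for the lower one. Hence
$$-\nabla h^\top(\psi-au)\ge1-|a|\,\|u\|_\infty$$
on this set, and the left-hand side vanishes almost everywhere off it.

The lower bound is always at least $-\sqrt n$. It is at least $1/2$ unless $Z>n^{0.69}$ or $\|u\|_\infty>n^{0.3}$. By (b) and (4), these exceptions have probability at most $e^{-cn^{0.6}}$. Thus
$$\mathbb P(0<d<t)\le20t\,\mathbb E[Z;K]+C\sqrt n\,e^{-cn^{0.6}}.$$
Divide by $\mathbb P(K)$ and note that (b) implies $\mathbb E[Z\mid K]\le C(\Lambda+m)$. ∎

## 3. A lower bound valid for every choice of radii

The heuristic in Section 1 suggests following $\|x_k\|_1$. However, the acceptance probability does not control the drift of this norm sharply enough when many coordinates lie several steps below the maximum. Such coordinates exchange ranks frequently, and we use a norm that benefits from these exchanges.

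Fix $m$ with $1\le m\le\sqrt n$. Let $|x|_{(1)}\ge\dots\ge|x|_{(n)}$ be the ordered moduli, and define
$$\Psi(x)=\sum_{r=1}^nw_r|x|_{(r)},\qquad w_r=1+\Big(\frac m{m+r}\Big)^{1/4}.$$
This is a sorted $\ell_1$ norm, of the kind used in statistics [4]. It is $2\sqrt n$-Lipschitz, and
$$\|x\|_1\le\Psi(x)\le(n+Cn^{7/8})f(x). \tag{8}$$

Consider one iteration of `RD`, conditionally on the past, and arrange that $x_1\ge\dots\ge x_n\ge0$. We have $\|s-\sigma u\|\le\sigma/n$. Take $\bar f=f(x)-\tau+\sigma/n$ in (6); if $\bar f\le0$, then $K$ is a null event. The event $A$ of success satisfies
$$\{d\ge2/n\}\subseteq A\subseteq K,\qquad f(x)-f(x+s)\ge\sigma(d-2/n)_+\ \text{ on }A. \tag{9}$$

Let $\xi=-\sum_{i:\,|u_i|\le y_i}w_iu_i$. Given $K$ and all the moduli $|u_i|$, the signs in this sum are independent and uniform. Since $\sum_iw_i^2u_i^2\le4n$,
$$\mathbb E[\xi\mid K]=0,\qquad\mathbb E[\xi^2\mid K]\le4n,\qquad\mathbb E[e^{t\xi}\mid K]\le e^{2nt^2}\quad(t\in\mathbb R). \tag{10}$$

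**Lemma 3.1.** *There is an absolute constant $C_1$ with the following property. If $\mathbb P(K)\ge e^{-m}$, there is an event $E$ with $\mathbb P(E)\le4e^{-m}$ such that one of two alternatives, determined by $y$, holds:*

*(i) $\Psi(x)-\Psi(x+s)\le\sigma(\xi-m)$ outside $E$.*

*(ii) $\Lambda\le C_1m$, and $\Psi(x)-\Psi(x+s)\le\sigma(\xi+C_1m)$ outside $E$.*

*Proof:* The proof has two parts.

(A) Let $n_0$ be the number of indices with $y_i<1$. For integers $t\ge1$, let $n_t$ be the number with $t\le y_i<t+1$. Choose $t^*\ge1$ maximizing $n_te^{-t}$, and put $N=n_{t^*}$. Then $n_t\le Ne^{t-t^*}$ for $t\ge1$, while $n_0\le Cm$ by Lemma 2.1(a). The Cauchy–Schwarz inequality gives
$$\Lambda\le\Big(\sum_ie^{-0.6\bar y_i^2}\Big)^{1/2}\Big(\sum_ie^{-0.2\bar y_i^2}\Big)^{1/2}\le C\sqrt{m(m+N)}. \tag{11}$$

Write $z=x+\sigma u$. By (7), $\Psi(x)-\sum_iw_iz_i\le\sigma(\xi+20Z)$. Also $|\Psi(x+s)-\Psi(z)|\le\sigma$. By Lemma 2.1(b) and (11), outside an event of probability $2e^{-m}$,
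$$\Psi(x)-\Psi(x+s)\le\sigma\big(\xi+Cm+C\sqrt{mN}\big)-\Big(\Psi(z)-\sum_iw_iz_i\Big). \tag{12}$$
The last bracket is nonnegative, since $\Psi(z)\ge\sum_iw_{\pi(i)}z_i$ for every permutation $\pi$.

(B) Suppose that $N\ge C_0m$, with $C_0$ a large absolute constant. The indices $r$ counted by $n_{t^*}$ are consecutive and satisfy $m+r\le m+n_0+2N\le3N$. Form $j=\lfloor N/2\rfloor$ disjoint pairs $(r,r+j)$ among them. For each pair,
$$w_r-w_{r+j}\ge c(m/N)^{1/4},\qquad z_{r+j}-z_r\ge\sigma(u_{r+j}-u_r-1).$$
Exchanging the two weights whenever $z_{r+j}>z_r$ shows that
$$\Psi(z)-\sum_iw_iz_i\ge c\sigma(m/N)^{1/4}\sum_{\rm pairs}(u_{r+j}-u_r-1)_+ .$$

The last sum has mean at least $cN$ and Lipschitz constant at most $\sqrt N$. By (3), it exceeds half of its mean outside an event of probability $2e^{-cN}\le2e^{-m}$. The right-hand side of (12) is then at most
$$\sigma\big(\xi+Cm+C\sqrt{mN}-cm^{1/4}N^{3/4}\big).$$
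For $C_0$ large enough, this gives (i). If instead $N<C_0m$, then (11) and (12) give (ii). ∎

In alternative (ii), Lemma 2.1(c) forces $f$ to decrease much faster than $\Psi/n$. This leads to the main result.

**Theorem 3.2.** *For each $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that the following holds for all $n\ge n(\varepsilon)$. For any instance of `RD`, with probability at least $1-e^{-c_\varepsilon\sqrt n}$,*
$$f(x_k)\ge\frac{\|x_0\|_1}n-\varepsilon f(x_0) \tag{13}$$
*for all $k\le e^{c_\varepsilon\sqrt n}$.*

*Suppose in addition that the radii follow (2) with $\gamma_2/(1-\gamma_1)\le e^{c_\varepsilon\sqrt n}$. Then $\{x_k\}$ converges almost surely, and with probability at least $1-e^{-c_\varepsilon\sqrt n}$ inequality (13) holds for all $k\ge0$.*

*Proof:* Let $m=\alpha\sqrt n$, where $\alpha\in(0,1]$ will depend only on $\varepsilon$. Set $Y(x)=\Psi(x)-\frac\varepsilon4nf(x)$.

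(A) *One iteration.* Suppose that $\mathbb P(K)\ge e^{-m}$. In alternative (i) of Lemma 3.1, put $R=-m$.

In alternative (ii), Lemma 2.1(c) gives an absolute $c_1>0$ such that $A'=\{d\ge c_1/m+2/n\}$ has probability at least $1/2$ given $K$. Choose $\alpha$ so small that $\varepsilon c_1n/(4m)\ge2(C_1+1)m$, and put
$$R=C_1m-2(C_1+1)m\,1_{A'}.$$

In both cases let $D=1_A(\xi+R)$. By Lemma 3.1 and (9), the iteration decreases $Y$ by at most $\sigma D$ outside $E$.

Lemma 2.1 and (9) give $\mathbb P(K\setminus A\mid K)\le Cn^{-0.32}$. By (10) and the Cauchy–Schwarz inequality,
$$\mathbb E[D\mid K]\le Cn^{0.34}-(1-o(1))m\le-m/2 .$$
Since $|D|\le|\xi|+Cm$, (10) also gives $\mathbb E[D^2e^{|D|/\sqrt n}\mid K]\le Cn$. Hence, for a small absolute $c_2>0$,
$$\mathbb E[e^{tD}\mid K]\le1-tm/2+Cnt^2\le1\qquad(0\le t\le c_2m/n). \tag{14}$$
Note that $D=0$ off $K$, and that $\ell\ge6$ implies $\sigma\le f(x_0)$.

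When $\mathbb P(K)<e^{-m}$, put $D=0$ and $E=K$.

(B) *Summation.* The event $K_k$ can occur only if $\sigma_k\le f(x_k)+\bar f$, which forces $\sigma_k\le3f(x_0)$. Let $\hat\sigma_k=\sigma_k1_{\{\sigma_k\le3f(x_0)\}}$. Any step changes $\Psi$ by at most $3n\sigma_k$, and $|D_k|\le Cn$. Thus, at every iteration,
$$Y(x_k)-Y(x_{k+1})\le\sigma_kD_k+Cn\hat\sigma_k1_{E_k},\qquad\mathbb P(E_k\mid\mathcal F_k)\le4e^{-m}. \tag{15}$$

By (14), the process $\exp\big(\frac{c_2m}{nf(x_0)}\sum_{j<k}\sigma_jD_j\big)$ is a supermartingale. By the maximal inequality, all the sums $\sum_{j<k}\sigma_jD_j$ are at most $\frac\varepsilon4nf(x_0)$, except with probability $e^{-c_2\varepsilon m/4}$.

For a horizon $T$, put $S_T=\mathbb E\sum_{k<T}\hat\sigma_k$. By Markov's inequality, the last terms in (15), summed over $k<T$, are at most $\frac\varepsilon4nf(x_0)$, except with probability
$$\frac{Ce^{-m}S_T}{\varepsilon f(x_0)}. \tag{16}$$
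Outside these two events, $\Psi(x_k)\ge\|x_0\|_1-\frac{3\varepsilon}4nf(x_0)$ for all $k\le T$, and (8) gives (13). Since $S_T\le3Tf(x_0)$, the first assertion follows with $T=\lfloor e^{m/4}\rfloor$.

(C) *The update (2).* Assume that $\Gamma=\gamma_2/(1-\gamma_1)\le e^{m/4}$. Summing the geometric series between consecutive successes gives
$$S_T\le\Gamma\Big(3f(x_0)+\mathbb E\sum_{k<T}\hat\sigma_k1_{A_k}\Big).$$
Iterations with $\mathbb P(K_k\mid\mathcal F_k)<e^{-m}$ contribute at most $e^{-m}S_T$ to the last expectation.

At any other iteration, $\mathbb P(d\ge3/n\mid K)\ge1/2$ by Lemma 2.1. By (9), the expected decrease of $f$ is then at least $\sigma\mathbb P(K)/(2n)$. These iterations therefore contribute at most $2nf(x_0)$.

It follows that $S_T\le Cne^{m/4}f(x_0)$ for every $T$. We may thus take $T=\infty$ in (16). The lengths of the accepted steps are also almost surely summable, so the iterates converge. ∎

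**Remark 3.1.** The origin is the only Clarke stationary point of (1). Suppose that $\|x_0\|_1/n$ is a fixed fraction of $f(x_0)$, and fix any $\gamma_1,\gamma_2$. In the setting of Proposition 2.1, both algorithms of [9] then converge to a nonstationary point with probability tending to one. This does not contradict [9]. It shows that independent uniform directions need not be dense along the *unsuccessful* iterations, even when $\gamma_1\gamma_2$ is far above the threshold of [6, 7].

**Remark 3.2.** The bound for arbitrary radii does not extend to all Hessians of order $\Delta_k^{-1}$. Take $\tau=0$, $\Delta=\|x\|$, $v=x/\|x\|$, and $B=-16n\,vv^\top/\Delta$. Comparison with the steps $\pm\Delta v$ shows that the minimizer of the model satisfies $|v^\top s|\ge\Delta(1-1/(8n))$. By symmetry, $v^\top s<0$ with probability $1/2$, and then $\|x+s\|\le\Delta/(2\sqrt n)\le f(x)/2$. This Hessian is built from knowledge of the solution. Under the hypotheses of Proposition 2.1, not even such knowledge can overcome (13).

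## 4. A matching upper bound for the basic algorithm

We now take $B_k=0$ and contract the radius so slowly that, at each success, either the radius is comparable with $f(x)$ or a large multiple of $\sqrt n$ coordinates are within reach of the maximum. The difficulty is to show that these coordinates do not collapse into an ever tighter cluster and drag the radius down with them.

In this section, $K$ is the box (6) with $\bar f=f(x)$. Thus $y_i\ge0$, with equality for some $i$. We call $\sigma y_i=f(x)-|x_i|$ the $i$-th *gap*. Define
$$b(t)=\mathbb P(|u_1|>t),\qquad\lambda(x,\Delta)=\sum_ib(y_i).$$

When $\Delta\le f(x)/2$, the lower faces of $K$ play no role and $d(u)=\min_i(y_i-u_i)$ on the whole sphere. Let $N_0$ count the indices with $|u_i|>y_i$. Conditioning on the moduli and using Jensen's inequality, we get
$$\mathbb P(K)=\mathbb E\,2^{-N_0}\ge2^{-\lambda(x,\Delta)}\qquad\text{if }\Delta\le f(x)/2. \tag{17}$$

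### 4.1. The distribution of an accepted step

We call an iteration *regular* if $\mathbb P(K)\ge\exp(-n^{0.51})$.

**Lemma 4.1.** *Consider a regular iteration and a set $I$ of six indices, and let $K_I$ be the corresponding factor of $K$. Given $K$, the vector $u_I$ has the law of $v$ given $v\in K_I$, where $v$ has a radially symmetric density $\nu$ supported in $\|v\|\le\sqrt n$. This density is within $o(1)$ of the standard Gaussian density in $L^1$, and*
$$c\,\varphi_{n,6}(z)\le\nu(z)\le Ce^{-\|z\|^2/4}.$$
*The conditional density of $u_I$ is also at most $Ce^{-\|z\|^2/4}$.*

*Proof:* Let $Q(r)$ be the probability that $u_{I^c}\in K_{I^c}$, given $\|u_I\|^2=r$. The required $\nu$ is proportional to $\varphi_{n,6}(z)Q(\|z\|^2)$.

Let $u'$ be uniform on the sphere of radius $\sqrt{n-6}$ in $\mathbb R^{n-6}$. Then
$$Q(r)=\mathbb P(u'\in t_rK_{I^c}),\qquad t_r=\sqrt{(n-6)/(n-r)}.$$
Since $K_{I^c}$ is convex and contains 0, the function $Q$ is nondecreasing. Put $r_0=\lceil n^{0.515}\rceil$. By (4), $\mathbb P(\|u_I\|^2>r_0)\le\mathbb P(K)/2$, and so $Q(r_0)\ge\mathbb P(K)/2$.

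For $1\le r\le r_0$ we have $t_r/t_{r-1}\le1+1/n$. A point $u'$ of $t_rK_{I^c}\setminus t_{r-1}K_{I^c}$ therefore has depth less than $\|u'\|_\infty/n$ in the larger box. Apply Lemma 2.1(c) in dimension $n-6$ with $t=n^{-0.7}$, and use (4) to discard the event $\|u'\|_\infty>n^{0.3}$. This gives
$$Q(r-1)\ge(1-Cn^{-0.02})Q(r)\qquad\text{whenever }Q(r)\ge\exp(-2n^{0.51}).$$

As $r_0n^{-0.02}=o(n^{0.51})$, downward induction shows that the last condition holds for all integers $0\le r\le r_0$. For $r>r_0$ we use $Q(r)/Q(0)\le\exp(2n^{0.51})$. In both ranges,
$$1\le Q(r)/Q(0)\le\exp\big(Cn^{-0.005}(r+1)\big).$$
The claims on $\nu$ follow from (4) and dominated convergence. The final claim holds because $K_I\supseteq[-3,0]^6$. ∎

Next we show that the maximum moves little when many coordinates are within its reach.

**Lemma 4.2.** *At a regular iteration with $\Delta\le f(x)/2$ and $\lambda=\lambda(x,\Delta)\ge\sqrt n$, we have $\mathbb E[d^2\mid K]\le C/\lambda^2$.*

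*Proof:* (A) Nonnegative nonincreasing functions $h_i$ satisfy
$$\mathbb E\prod_ih_i(|u_i|)\le\prod_i\mathbb Eh_i(|u_i|).$$
This is a form of the known subindependence of coordinates (compare [2]). Indeed, the conditional expectation of the other factors is nondecreasing in $|u_1|$. Chebyshev's association inequality therefore splits off the first factor, and we repeat with the others.

Choose an absolute $c_0>0$ with $b(c_0)\ge0.9$. Let $N_1$ count the indices with $|u_i|>\max\{y_i,c_0\}$. Then $\mathbb EN_1\ge0.9\lambda$, and subindependence gives $\mathbb Ee^{-3N_1}\le e^{-0.85\lambda}$. By (17),
$$\mathbb P(N_1\le\lambda/30\mid K)\le2^\lambda e^{-0.75\lambda}\le e^{-\lambda/20}. \tag{18}$$

(B) Apply (5) with $h=d_+^2$ and $\psi=\mathbf 1$. If $j$ is the index attaining $d$, we obtain
$$2\,\mathbb E[d(1-au_j)\mid K]=\frac{n-1}n\,\mathbb E\Big[-d^2\sum_iu_i\ \Big|\ K\Big],\qquad a=\frac1n\sum_iu_i. \tag{19}$$
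Always $d\le\sqrt n$ and $|au_j|\le\sqrt n$. The variable $\sqrt n\,a$ has the law of $u_1$. By (4) and Lemma 4.1, we have $|a|\le n^{-0.2}$ and $\|u\|_\infty\le\log n$, except with conditional probability $n^{-10}$. The left-hand side of (19) is thus at most $4\mathbb E[d\mid K]+n^{-8}$.

The function $h$ is nonincreasing in each $u_i$. Reflecting that coordinate shows that $\mathbb E[-hu_i;\,|u_i|\le y_i]\ge0$. Moreover, on $K$ the inequality $|u_i|>y_i$ implies $u_i<0$. So the right-hand side of (19) is at least $c\,\mathbb E[d^2N_1\mid K]$. With (18), this yields
$$c\lambda\,\mathbb E[d^2\mid K]\le4\,\mathbb E[d^2\mid K]^{1/2}+2n^{-8}.$$
Since $\lambda\le n$, the result follows. ∎

### 4.2. A potential that detects clusters

As in the classical proof of transience of Brownian motion, we use a superharmonic function with a pole. For $z\in\mathbb R^6$, let
$$F(z)=(z^\top Hz)^{-1/2},\qquad H=I_6+\tfrac16\mathbf 1\mathbf 1^\top,\qquad F(0)=\infty.$$
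The matrix $H$ has trace 7 and largest eigenvalue 2. Hence the Laplacian of $F$ is
$$-F^3\big(7-3\|Hz\|^2/z^\top Hz\big)\le-F^3,$$
and $F$ is strictly superharmonic. On the nonnegative orthant,
$$c\|z\|^{-2}\le-\partial_iF(z)\le C\|z\|^{-2}. \tag{20}$$
We also write $G(z)=(1+\|z\|_1)^{-2}$.

**Lemma 4.3.** *Let $v$ be as in Lemma 4.1. For every nonzero $z\ge0$,*
$$\mathbb E[F(z-v)\mid v\le z]\le F(z)-cG(z)\sum_{i=1}^6b(z_i).$$

*Proof:* (A) Let $\|z\|\ge L$, where $L\ge2$ is a large absolute constant. The spherical means of $F$ about $z$ are nonincreasing in the radius. At radius 1 they are at most $F(z)-c\|z\|^{-3}$, by the bound on the Laplacian. Thus
$$\mathbb EF(z-v)\le F(z)-c\|z\|^{-3}. \tag{21}$$

Let $U$ be the complement of $\{v\le z\}$, and let $\beta=\sum_i\mathbb P(v_i>z_i)\ge\mathbb P(U)$. By symmetry in the signs,
$$\mathbb E[v_i;U]=\mathbb E[|v_i|;\ v\le z,\ v_i<-z_i]\ge2^{-5}\mathbb E[v_i;\ v_i>z_i]\ge c\,\mathbb P(v_i>z_i).$$
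Convexity of $t\mapsto t^{-1/2}$ gives
$$F(z-v)-F(z)\ge-\nabla F(z)^\top v-F(z)^3\|v\|^2.$$
By (20) and the Cauchy–Schwarz inequality,
$$\mathbb E[F(z-v)-F(z);U]\ge c\beta\|z\|^{-2}-C\sqrt\beta\,\|z\|^{-3}.$$

Subtracting this from (21), we find
$$\mathbb E[F(z-v)-F(z);\ v\le z]\le-\|z\|^{-3}\big(c+c\beta\|z\|-C\sqrt\beta\big).$$
For $L$ large, the right-hand side is at most $-c\beta\|z\|^{-2}$. The claim follows because $\beta\ge c\sum_ib(z_i)$.

(B) Let $\|z\|\le L$, and let $\zeta$ be a standard Gaussian vector. Given $\zeta\le z$, the variables $z_i-\zeta_i$ are independent. Each is stochastically larger than the unconditioned $|z_i-\zeta_i|$, because the ratio of their densities at $t\ge0$ is proportional to the nondecreasing function $(1+e^{-2z_it})^{-1}$.

The function $F$ is decreasing on the orthant, and it does not increase when coordinates are replaced by their moduli. Hence
$$\mathbb E[F(z-\zeta)\mid\zeta\le z]\le\mathbb EF(z-\zeta)\le F(z)-c.$$
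The last step holds because $F(z)-\mathbb EF(z-\zeta)$ is positive and lower semicontinuous on the compact set $\|z\|\le L$.

Finally, $F^2$ is locally integrable. By Lemma 4.1 and the Cauchy–Schwarz inequality, replacing $\zeta$ by $v$ changes the left-hand side by $o(1)$. ∎

The potential is the following sum over all sets of six indices:
$$W(x)=\sum_{|I|=6}F\big((f(x)-|x_i|)_{i\in I}\big).$$

**Lemma 4.4.** *There are absolute constants $c_3,C_3>0$ and $C_4\ge1$ such that the following holds with $m=\lceil C_4\sqrt n\rceil$. At a regular iteration with $W(x)<\infty$, and with $\Delta\ge f(x)/8$ or $\lambda(x,\Delta)\ge m$,*
$$\mathbb E[W(x+\sigma u)\mid K]\le W(x)-\frac{c_3}{n\Delta}+\frac{C_3n^7}{f(x)}. \tag{22}$$

*Proof:* Let $y'$ be the vector of new gaps divided by $\sigma$, so that $W(x+\sigma u)=\sigma^{-1}\sum_IF(y'_I)$. A line in $\mathbb R^6$ has codimension five. The density bound of Lemma 4.1 therefore gives, for every affine line $\mathcal L$,
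$$\mathbb E[\operatorname{dist}(u_I,\mathcal L)^{-9/2}\mid K]\le C.$$
Now $\|y'_I\|$ is at least the distance from $x_I/\sigma+u_I$ to the union of the lines spanned by the vectors of signs. Hence
$$\mathbb E[\|y_I'\|^{-9/2}\mid K]\le C. \tag{23}$$

If $\Delta\ge f(x)/8$, then (23) bounds the left-hand side of (22) by $Cn^6/\sigma\le Cn^7/f(x)$, which suffices. Assume from now on that $\Delta<f(x)/8$ and $\lambda\ge m$.

(A) We claim that, for every $I$,
$$\mathbb E[F(y_I')\mid K]\le F(y_I)+G(y_I)\Big(\frac Cm-c\sum_{i\in I}b(y_i)\Big)+\frac{C\sigma}{f(x)}. \tag{24}$$
If some gap in $I$ exceeds $f(x)/2$, it still exceeds $f(x)/4$ after the step. Both $F(y'_I)$ and $G(y_I)$ are then at most $C\sigma/f(x)$, and (24) holds.

Otherwise no coordinate in $I$ changes sign, and $y_I'=y_I-u_I-d\mathbf 1$. On $K$, (20) gives
$$F(y_I')\le F(y_I-u_I)+Cd\,\|y_I'\|^{-2}. \tag{25}$$
The first term is bounded in expectation by Lemmas 4.1 and 4.3.

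For the second term, note that $0\le d\le|u_j|$ for an index $j$ with $y_j=0$. By Lemma 4.1, $\|y_I'\|\ge\|y_I\|/2$ except with conditional probability $Ce^{-c\|y_I\|^2}$. Using (23) and Hölder's inequality on the exceptional event, we get
$$\mathbb E[\|y_I'\|^{-4}\mid K]\le CG(y_I)^2.$$
Lemma 4.2 and the Cauchy–Schwarz inequality now bound the expectation of the second term of (25) by $CG(y_I)/m$. This proves (24).

(B) Let $\Gamma_i=\sum_{I\ni i}G(y_I)$. If $y_i\le y_j$, then $b(y_i)\ge b(y_j)$, and exchanging $i$ with $j$ shows that $\Gamma_i\ge\Gamma_j$. Chebyshev's sum inequality gives
$$\sum_IG(y_I)\sum_{i\in I}b(y_i)=\sum_i\Gamma_ib(y_i)\ge\frac{6m}n\sum_IG(y_I).$$
The constants in (24) do not depend on $C_4$. We can thus choose $C_4$ so that $C/m-6cm/n\le-n^{-1/2}$.

Since $\lambda\ge6$ and $b$ vanishes beyond $\sqrt n$, at least six of the $y_i$ are at most $\sqrt n$. Hence $\sum_IG(y_I)\ge c/n$. Summing (24) over $I$ and dividing by $\sigma$ gives (22). ∎

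### 4.3. Complexity analysis

It remains to show that the update (2) maintains the hypotheses of Lemma 4.4.

**Theorem 4.5.** *Let $m=\lceil C_4\sqrt n\rceil$. Suppose that $x_0\ne0$ and $|x_0|_{(2)}\le(1-n^{-2})f(x_0)$. Apply `Basic DFO-TRNS` to (1) with independent uniform directions, $B_k=0$, and*
$$\Delta_0=n^2f(x_0),\qquad\gamma_2=n^2,\qquad\gamma_1=\exp(-e^{-2m}),\qquad\eta_1\theta\sqrt n\,\big(2\sqrt nf(x_0)\big)^p\le n^{-14}.$$
*Then, for $T=\lceil e^{3m}\rceil$, we have $f(x_T)\le e^{-n}f(x_0)$ with probability $1-o(1)$.*

*Proof:* Put $J=n^{12}$ and
$$\Delta^*(x)=\sup\{\Delta\le f(x)/8:\ \lambda(x,\Delta)\le m+1/2\}.$$
Almost surely every iterate has a unique coordinate of largest modulus, so $\Delta^*(x_k)>0$. The function $\lambda$ is continuous and nondecreasing in $\Delta$. By (4), its derivative with respect to $\log\Delta$ is at most $Cn$.

(A) *A modified run.* Consider the run that rejects all trials at nonregular iterations and, at regular ones, accepts exactly on $K$. Stop it at the first $k$ for which $k=T$, or $J$ successes have occurred, or $\Delta_k<\Delta^*(x_k)$.

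Up to this time the modified run agrees with the true one with probability $1-o(1)$. Indeed, nonregular iterations cause a discrepancy with total probability at most $T\exp(-n^{0.51})$. At a success of the modified run we have $\Delta\le2\sqrt nf(x_0)$, so the true test can fail only if $d<n^{-14}$. By Lemma 2.1, this has total probability at most $CJn^{-13}$. It therefore suffices to treat the modified run.

(B) *The radius stays above $\Delta^*$.* Consider a success with $\Delta\ge\Delta^*(x)$. Either $\Delta\ge f(x)/8$, or $\lambda>m$ and at least $m+1$ gaps are at most $\Delta$. In both cases, at least $m+1$ of the new gaps are at most $8\Delta$. The new radius is $n^2\Delta$, so the new value of $\lambda$ is at least
$$(m+1)(1-Cn^{-3/2})\ge m+0.9.$$
The same bound holds at $k=0$.

On the interval $[\Delta^*,(1+n^{-2})\Delta^*]$ we have $\lambda\le m+0.6$ and $\Delta\le f(x)/2$. Each sequence of failures therefore starts above this interval. Crossing it takes at least $cn^{-2}e^{2m}$ trials. By (17), each of them is regular and succeeds with probability at least $2^{-m-1}$. Thus the run stops because $\Delta_k<\Delta^*(x_k)$ with probability at most $J\exp(-e^m)$.

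(C) *Progress.* Let $\mathcal S_k$ be the set of successful iterations before $k$. By Lemma 4.4 and the monotonicity of $f(x_k)$, the process
$$f(x_k)W(x_k)+\frac{c_3}n\sum_{j\in\mathcal S_k}\frac{f(x_j)}{\Delta_j}+C_3n^7(J-|\mathcal S_k|) \tag{26}$$
is a nonnegative supermartingale up to the stopping time. The hypothesis on $x_0$ gives $f(x_0)W(x_0)\le n^8$, so (26) starts below $Cn^{19}$. With probability $1-o(1)$, it stays below $n^{19.5}$.

By Lemma 2.1, the expected number of successes with $d<1/n$ is $o(J)$. With probability $1-o(1)$, there are at most $J/4$ of them. Assume that both of these events hold and that the radius stays above $\Delta^*$. There are two cases.

Suppose that $J$ successes occur. By (26), at most $Cn^{11.5}$ of them have $\Delta_j<n^{-9}f(x_j)$. Hence at least $J/2$ successes each reduce $\log f$ by at least $\sigma_jd/f(x_j)\ge n^{-10.5}$. The total reduction exceeds $n$.

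Suppose instead that time $T$ is reached with fewer than $J$ successes. By (2),
$$\Delta_T\le n^{2J+2}f(x_0)\exp\big(-e^{-2m}(T-J)\big)\le f(x_0)\exp(-e^m/2).$$
Either $\Delta^*(x_T)=f(x_T)/8$, or six gaps are at most $\Delta^*(x_T)$, in which case $W(x_T)\ge c/\Delta^*(x_T)$. In both cases the bound on (26) gives
$$f(x_T)\le Cn^{19.5}\Delta^*(x_T)\le Cn^{19.5}\Delta_T\le e^{-n}f(x_0).\qquad∎$$

Combining Theorem 3.2, for $\varepsilon=1/20$, with Theorem 4.5 gives the announced order.

**Corollary 4.6.** *Let $x_0\neq0$ satisfy $\|x_0\|_1\ge\frac25nf(x_0)$ and $|x_0|_{(2)}\le(1-n^{-2})f(x_0)$. The least $T$ for which some instance of `RD` achieves $\mathbb P(f(x_T)\le f(x_0)/3)\ge1/2$ is $\exp(\Theta(\sqrt n))$ as $n\to\infty$.*

Every nonzero multiple of $(1,2,\dots,n)$ satisfies both conditions. So does, with probability tending to one, a uniform random point of a cube centered at the origin.

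## 5. Conclusions

On the maximum norm, and from typical starting points, the best complexity available to Algorithm `RD` is $\exp(\Theta(\sqrt n))$. Consequently, with independent uniform directions and under the Hessian assumptions of [9], the convergence theorems of that paper cannot be strengthened to a complexity bound polynomial in the dimension, even for convex max-linear functions. The restriction on $\gamma_2/(1-\gamma_1)$ in Theorem 3.2 is also sharp up to the constant in the exponent, since this ratio is $e^{O(\sqrt n)}$ in Theorem 4.5.

Our results are asymptotic and make no prediction for the dimensions 10 to 30 tested in [9]. We have not determined the best constant in the exponent. The lower bound does not cover line searches that choose the step length after seeing the direction, nor max-linear models whose older pieces remain active at small radii. It would be interesting to know whether removing the penalty $\Delta_k^{1/2}$ from those pieces is enough to obtain a polynomial bound for (1).
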